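# The Cost of Choosing among Nested Generalized Least Squares Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the cost of not knowing which of $M$ nested generalized least squares (GLS) estimators is best. Let $K$ be the largest norm of their hat matrices and $\kappa$ the ratio of the largest error variance to the smallest. Consider Gaussian errors, known variances and squared error loss. In the worst design, the minimax excess risk over the best model, in units of the largest variance, is of exact order
$$\min\{K,\ \log(e\kappa),\ \log(eM)\}.$$
A penalized Mallows averaging estimator attains this bound for sub-Gaussian errors, and the bound extends to every positive definite quadratic loss. When the errors have only $q>4$ moments, we find a sharp transition. For averaging estimators and fixed $K$, the worst-case cost is bounded in $M$ if $q>\pi/\arcsin(1/K)$, and it grows as a power of $M$ if the inequality is reversed. We determine this power. Upper bounds are also given for comparison with discrete averaging weights and for estimated variances.

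JEL classification: C13, C51, C52

Keywords: model averaging, GLS, oracle inequality, minimax regret, oblique projection, Mallows' $C_p$

## 1 Introduction

Much of the theory of model selection and averaging concerns nested models. Li (1987) and Hansen (2007) prove the asymptotic optimality of Mallows' criterion for nested least squares estimators without limiting the number of models. Kneip (1994) gives finite-sample bounds for ordered smoothers. Bellec and Yang (2020) show that, with homoskedastic Gaussian errors, a suitable average of ordered smoothers has risk within a constant multiple of the error variance of the best one. In this sense, choosing among nested least squares estimators is free. Choosing among $M$ unrelated estimators costs a multiple of $\log M$; see Leung and Barron (2006), Dalalyan and Salmon (2012), Dai, Rigollet, Xia and Zhang (2014) and Bellec (2018). Wan, Zhang and Zou (2010) and Peng (2025) study Mallows averaging of general sets of least squares estimators.

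Liu, Okui and Yoshimura (2013) propose averaging nested GLS estimators when the errors are heteroskedastic. If the loss is weighted by the inverse variances, their problem reduces to the homoskedastic one. Under ordinary squared error loss it does not. The hat matrices are then oblique projections, and adding a regressor can increase the bias. To prove asymptotic optimality, those authors bound the norms of the hat matrices and keep the variances away from zero and infinity. This leaves a basic question open: when the projections are oblique, how much of the benefit of nesting survives?

This paper answers that question. Let $K$ be the largest hat matrix norm and $\kappa$ the variance ratio. We show that a penalized Mallows estimator has excess risk over the best model of order at most $\min\{K,\log(e\kappa),\log(eM)\}$, in units of the largest variance. This holds in finite samples, for known variances and sub-Gaussian errors. We then construct Gaussian designs in which no estimator improves on this order. Thus a bound on the hat matrices alone makes the cost bounded, however unequal the variances are, and the cost is linear in that bound. Without a restriction on $K$ or $\kappa$, nested GLS estimators are as hard to choose among as unrelated ones.

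Obliqueness also determines how many moments are needed. Suppose that the errors have $q>4$ moments and that $K$ is fixed. The worst-case cost of the best averaging rule is
$$M^{(2/q-2/q^*)_++o(1)},\qquad q^*=\frac{\pi}{\arcsin(1/K)},$$
and it is bounded when $q>q^*$. For example, when $K=2$, more than six moments suffice and fewer do not.

Our criterion is the $Q$-aggregation criterion of Rigollet (2012) and Dai, Rigollet and Zhang (2012). The reduction of its risk to an expected maximum follows Bellec (2018) and Bellec and Yang (2020), and the $\log M$ part of our bound is of a known type. Cavalier, Golubev, Picard and Tsybakov (2002) treat unequal variances in a sequence model, where the projections remain orthogonal. Spokoiny and Willrich (2019) allow general weighted losses, but compare their estimator with a model defined by a bias–variance balance. To our knowledge, neither the dependence on $K$ and $\kappa$ nor the moment threshold has been identified before.

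The main tool is an inequality that limits how often the partial sums of a nonorthogonal expansion can jump. Inequalities of this kind go back to McCarthy and Schwartz (1965), Gurarii and Gurarii (1971) and James (1972); see also Nikolski (2013). We need the sharp exponent, together with a constant that does not deteriorate with $K$, and we prove both. The lower bounds use the power weights of Babenko (1948) and an argument of Helson and Szegő (1960).

Section 2 sets out the model. Section 3 gives the estimator and the upper bounds, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Nested GLS estimators

We observe
$$Y=\mu+e,\qquad E(e)=0,\qquad E(ee')=\Omega,$$
where $\mu\in\mathbb R^n$ is unknown and $\Omega$ is positive definite. The leading case is $\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. The regressors are fixed, and $\Omega$ is known except in Section 3.3.

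Model $m=1,\dots,M$ has an $n\times k_m$ regressor matrix $X_m$ of rank $k_m\ge1$. The column spaces increase with $m$, and no model is assumed to be correct. The GLS estimator of $\mu$ is
$$\hat\mu_m=G_mY,\qquad G_m=X_m(X_m'\Omega^{-1}X_m)^{-1}X_m'\Omega^{-1}.$$
For $W$ in the simplex $\mathcal H_M=\{W\in[0,1]^M:\sum_mw_m=1\}$, let $G(W)=\sum_mw_mG_m$ and $\hat\mu(W)=G(W)Y$.

For a positive definite $H$, write $\|x\|_H^2=x'H^{-1}x$. The loss and the risk are
$$L_H(W)=\|\hat\mu(W)-\mu\|_H^2,\qquad R_H(W)=E\,L_H(W).$$
We write $R_H(m)$ for the risk of $\hat\mu_m$. The dispersion of the averaged estimators and its mean are
$$D_H(W)=\sum_mw_m\|\hat\mu_m-\hat\mu(W)\|_H^2,\qquad V_H(W)=E\,D_H(W).$$
Both vanish when all the weight is on one model.

Let $\lambda$ be the largest eigenvalue of $\Omega^{1/2}H^{-1}\Omega^{1/2}$, and let $\kappa$ be the ratio of its largest eigenvalue to its smallest. Define
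$$K=\max_m\sup_{x\ne0}\frac{\|G_mx\|_H}{\|x\|_H},\qquad \Gamma=\min\{K,\log(e\kappa),\log(eM)\}.$$
We always have $1\le K\le\sqrt\kappa$. If $H=\Omega$, then $\lambda=\kappa=K=1$. If $H=I_n$ and $\Omega$ is diagonal, then $\lambda=\max_i\sigma_i^2$, $\kappa$ is the variance ratio, and $K^2$ is the quantity bounded in Assumption 3 of Liu, Okui and Yoshimura (2013).

The setting also covers prediction for a new population. In a correctly specified homoskedastic Gaussian regression with design $X$, take $Y$ to be the full least squares coefficient vector and $\Omega=\sigma^2(X'X)^{-1}$. Take $H^{-1}$ to be the second moment matrix of the regressors in the new population. The GLS fits of $Y$ on its leading coordinates are then the nested least squares estimators.

## 3 Choice of the weighting vector

### 3.1 A penalized Mallows criterion

Mallows' criterion for $L_H$ is
$$C_H(W)=\|Y-\hat\mu(W)\|_H^2+2\,\mathrm{tr}\{H^{-1}G(W)\Omega\}.$$
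For $0<\nu\le1/2$, let
$$\hat W_\nu\in\arg\min_{W\in\mathcal H_M}\{C_H(W)+\nu D_H(W)\}.$$
The objective equals $(1-\nu)C_H(W)+\nu\sum_mw_mC_H(m)$, so this is a convex quadratic program. It does not involve $K$ or $\kappa$.

We use the first assumption below throughout, together with one of the other two.

**Assumption 1.** *$e=\Omega^{1/2}\varepsilon$, where $\varepsilon_1,\dots,\varepsilon_n$ are independent with mean zero and variance one.*

**Assumption 2.** *$(E|\varepsilon_i|^p)^{1/p}\le B\sqrt p$ for all $i$ and all $p\ge2$.*

**Assumption 3.** *For some $q>4$, $E|\varepsilon_i|^q\le B$ for all $i$.*

For diagonal $\Omega$, Assumption 1 says that the errors are independent. Assumption 2 is sub-Gaussianity. Nothing is assumed about $\mu$ or the sizes of the models.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C$, depending only on $B$, such that for every $\mu$ and every $0<\nu\le1/2$,*
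$$E\,L_H(\hat W_\nu)\le\min_{W\in\mathcal H_M}\{R_H(W)+2\nu V_H(W)\}+\frac{C\lambda\Gamma}{\nu}.\tag{1}$$
*In particular,*
$$E\,L_H(\hat W_{1/2})\le\min_mR_H(m)+2C\lambda\min\{K,\log(e\kappa),\log(eM)\}.$$

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, and let $q^*=\pi/\arcsin(1/K)$.*

*(a) If $q>q^*$, then (1) holds with $\Gamma$ replaced by $1$ and with $C$ depending only on $(q,B,K)$.*

*(b) If $q\le q^*$ and $b>2/q-2/q^*$, then (1) holds with $\Gamma$ replaced by $M^b$ and with $C$ depending only on $(q,B,K,b)$.*

In Theorem 2, $K$ may be replaced by any upper bound for it.

Both theorems rest on the following proposition. Its hypothesis holds for the increments of nested GLS fits, with $\sin\varphi=1/K$.

**Proposition 1.** *Let $x_1,\dots,x_J$ be vectors in a real inner product space with norm $|\cdot|$, and let $0<\varphi\le\pi/2$. Suppose that, for every $k$,*
$$|\langle x,y\rangle|\le\cos\varphi\,|x||y|\quad\text{whenever } x\in\mathrm{span}(x_1,\dots,x_k),\ y\in\mathrm{span}(x_{k+1},\dots,x_J).$$
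*Then, for $0<\eta<\varphi/\pi$,*
$$\Big(\sum_{j=1}^J|x_j|^2\Big)^{1/2}\le\frac8\gamma\,J^{1/2-\eta}\max_k|x_1+\dots+x_k|,\qquad\gamma=\frac{\sin((\varphi-\pi\eta)/2)}{\sin(\varphi/2)}.$$

The vectors constructed in Section 4.1 show that no such inequality holds for $\eta>\varphi/\pi$. At $\eta=\varphi/(2\pi)$ we have $\gamma\ge1/2$ for every $\varphi$. This is what makes the cost in Theorem 1 linear in $K$.

### 3.2 Comparison with discrete weights

Hansen (2007) and Liu, Okui and Yoshimura (2013) use as a benchmark the set $\mathcal H_M(N)$ of weighting vectors whose entries are multiples of $1/N$. Let $\xi_n=\min_{W\in\mathcal H_M(N)}R_H(W)$.

**Corollary 1.** *For $W\in\mathcal H_M(N)$ we have $V_H(W)\le8K^2NR_H(W)$. Hence, under Assumptions 1 and 2,*
$$\frac{E\,L_H(\hat W_\nu)}{\xi_n}\le1+16\nu K^2N+\frac{C\lambda\Gamma}{\nu\xi_n}.$$
*Under the conditions of Theorem 2(a), the same bound holds with $\Gamma$ replaced by $1$.*

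Suppose that $K$ and $N$ are bounded and $\xi_n/\lambda\to\infty$. If $\nu\to0$ slowly enough, the estimator is asymptotically at least as good in risk as the best discrete average. No lower bound on the variances is needed, and the number of moments does not depend on $N$.

### 3.3 Estimated variances

Let $\hat\Omega$ be any positive definite estimator of $\Omega$, possibly computed from $Y$. Define $\hat\mu^F(W)$ and $\hat W^F_\nu$ by substituting $\hat\Omega$ for $\Omega$ in the GLS estimators and in the criterion, keeping $H$ fixed. For $\delta\le1/2$, let $\mathcal E$ be the event that $\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2}-I_n$ has operator norm at most $\delta$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C$, depending only on $B$, such that for $0<\nu\le1/2$,*
$$E\big[\|\hat\mu^F(\hat W^F_\nu)-\mu\|_H^2\,1_{\mathcal E}\big]\le\min_{W\in\mathcal H_M}\{(1+C\nu)R_H(W)+C\nu V_H(W)\}+\frac{C\lambda}{\nu}\big\{\Gamma+\delta^2(n+\mu'\Omega^{-1}\mu)\big\}.$$
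*Under the conditions of Theorem 2, the same bound holds with the corresponding replacements of $\Gamma$ and $C$.*

If the variances are estimated with uniform relative error $O_p(n^{-1/2})$ and $\mu'\Omega^{-1}\mu=O(n)$, the additional term in the last braces is bounded on an event of probability arbitrarily close to one. The largest model may have any size.

## 4 Lower bounds

Throughout this section $H=I_n$ and $\Omega$ is diagonal with largest entry one, so that $\lambda=1$.

### 4.1 Design

Fix an integer $d\ge2$ and numbers $0<h<1/2$, $\beta>0$ and $0<\tau\le1/2$. With $\zeta=e^{i\omega}$, define the $d\times d$ matrix
$$\Sigma_{jk}=\frac1{2\pi}\int_{-\pi}^\pi\zeta^{j-k}|1-\zeta|^{1-2h}\,d\omega .$$
Write $\Sigma=F'F$, where $F$ is upper triangular with positive diagonal. Choose an orthogonal $U$ such that $UFF'U'$ is diagonal. Let $n=2d$ and
$$X=\begin{pmatrix}UF\\ \beta F\end{pmatrix},\qquad\Omega=\begin{pmatrix}\tau^2UFF'U'&0\\0&I_d\end{pmatrix}.\tag{2}$$
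Model $m=1,\dots,d$ uses the first $m$ columns of $X$.

When $\tau$ is small, the first $d$ observations almost determine every GLS fit. The fits lie along a curve that has the geometry of fractional Brownian motion with index $h$. Which of them is best depends on the mean of the last $d$ observations, and these are noisy.

### 4.2 Results

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $K\ge1$, $\kappa\ge1$ and $M\ge2$ be given. There is a design with at most $M$ nested models, hat matrix norms at most $K$ and variance ratio at most $\kappa$, such that with Gaussian errors every estimator $\tilde\mu$ satisfies*
$$\sup_\mu\Big\{E\|\tilde\mu-\mu\|^2-\min_mR_{I_n}(m)\Big\}\ge c\min\{K,\log(e\kappa),\log(eM)\}.$$

The estimator may use $X$ and $\Omega$ and need not be an average. Theorems 1 and 4 therefore identify the worst-case cost up to an absolute constant, jointly in all three parameters.

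As $\Gamma\to\infty$, the best averaging risk and the best single-model risk at the means used in the proof are both of order $\Gamma$. Thus divergence of the oracle risk does not by itself make asymptotic optimality possible.

**Theorem 5.** *Let $K>1$, $2<q<q^*=\pi/\arcsin(1/K)$ and $0<b<2/q-2/q^*$. There is $c>0$ such that, for every $M\ge4$, the following holds. There are $M$ nested models with hat matrix norms at most $K$, and an i.i.d. sequence $\varepsilon_i$ as in Assumption 1 with $E|\varepsilon_i|^q$ bounded by a constant depending only on $q$, such that every data-dependent $\hat W\in\mathcal H_M$ satisfies*
$$\sup_\mu\Big\{E\,L_{I_n}(\hat W)-\min_mR_{I_n}(m)\Big\}\ge cM^b.$$

For $q>4$, Theorems 2 and 5 give the exact growth exponent $(2/q-2/q^*)_+$ among averaging estimators. Theorem 5 applies even if the error distribution is known.

## 5 Conclusion

The benefit of nesting survives under heteroskedasticity to an extent governed by the obliqueness of the GLS projections. With Gaussian errors and known variances, the worst-case cost of matching the best model is linear in the hat matrix norm, logarithmic in the variance ratio, or logarithmic in the number of models, whichever is smallest. With $q>4$ moments, the same norm fixes the threshold above which an averaging estimator can keep the cost bounded.

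Several questions remain. Our lower bounds are for the worst design with given parameters, and a particular design may be easier. We do not know whether the cost is bounded at $q=q^*$. Theorem 5 concerns convex weights, and estimators of other forms may need fewer moments.

## A Mathematical appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants $C$ and $c$ may change from line to line.

### A.1 Proof of Proposition 1

The case $J=1$ is trivial, so let $J\ge2$. Put $S_k=x_1+\dots+x_k$, $s=\max_k|S_k|$ and $T=\cot(\varphi/2)$. Set $x_j=0$ for $j\notin\{1,\dots,J\}$.

For $x$ and $y$ as in the hypothesis,
$$|x-y|^2\le(1+\cos\varphi)(|x|^2+|y|^2),\qquad|x+y|^2\ge(1-\cos\varphi)(|x|^2+|y|^2).$$
Hence
$$|x-y|\le T|x+y|.\tag{3}$$

*Step 1: an inequality in the frequency domain.* Let $\rho=1-1/J$, $u(\zeta)=(1-\rho\zeta)^\eta$, $u_0=u(1)=J^{-\eta}$ and $g=u-u_0$. The function
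$$\frac{g(\zeta)}{1-\zeta}=\sum_{j\ge0}a_j\zeta^j$$
is analytic on $|\zeta|<1/\rho$ and has real coefficients. For $k\in\mathbb Z$, define
$$y_k^-=\sum_{j\ge0}a_jx_{k-j},\qquad y_k^+=\sum_{j\ge0}a_jx_{k+1+j}.$$
Let $\hat x(\zeta)=\sum_jx_j\zeta^j$, with values in the complexified space. For $\zeta=e^{i\omega}$,
$$\sum_ky_k^-\zeta^k=\frac{g\,\hat x}{1-\zeta},\qquad\sum_ky_k^+\zeta^k=-\frac{\bar g\,\hat x}{1-\zeta}.$$
Apply (3) to each pair $(y_k^-,y_k^+)$, square and sum over $k$. Parseval's identity gives
$$\|\mathrm{Re}\,g\|_\sigma\le T\|\mathrm{Im}\,g\|_\sigma,\tag{4}$$
where $\|\cdot\|_\sigma$ is the $L^2$ norm for the measure $d\sigma=|\hat x|^2|1-\zeta|^{-2}\,d\omega/(2\pi)$ on $[-\pi,\pi]$.

*Step 2: splitting the frequencies.* Let $E=\{|\omega|\ge1/J\}$. Summation by parts gives
$$\hat x=(1-\zeta)\sum_{j=1}^JS_j\zeta^j+S_J\zeta^{J+1}.$$
Since $|1-\zeta|\ge2|\omega|/\pi$,
$$\sigma(E)^{1/2}\le s\sqrt J+s\sqrt{\pi J/4}\le2s\sqrt J.$$
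On $E^c$ we have $|\hat x|\le2s$, and $E^c$ has normalized length $1/(\pi J)$. Also $|g|/|1-\zeta|\le\sup_{|\zeta|\le1}|u'|\le\eta Ju_0$. Because $T\eta\le2/\pi$,
$$T\|g1_{E^c}\|_\sigma\le\frac{2T\eta}{\sqrt\pi}\,u_0s\sqrt J\le u_0s\sqrt J.$$

*Step 3: conclusion.* Since $\mathrm{Re}(1-\rho\zeta)>0$, we have $|\arg u|\le\pi\eta/2$. Let $Z=\|u1_E\|_\sigma<\infty$. By (4) and Step 2,
$$\cos(\pi\eta/2)Z\le\|\mathrm{Re}\,g\|_\sigma+u_0\sigma(E)^{1/2}\le T\sin(\pi\eta/2)Z+3u_0s\sqrt J.$$
As $\cos(\pi\eta/2)-T\sin(\pi\eta/2)=\gamma$, this gives $\gamma Z\le3sJ^{1/2-\eta}$.

Finally, $|1-\zeta|/2\le\min\{1,|1-\rho\zeta|\}\le|u|$. Therefore
$$\Big(\sum_j|x_j|^2\Big)^{1/2}=\|1-\zeta\|_\sigma\le2Z+\frac{2s}{\sqrt{\pi J}}\le\frac8\gamma\,sJ^{1/2-\eta}.\qquad\square$$

### A.2 Lemmas for the proofs of Theorems 1–3

Rescale $H$ so that $\lambda=1$. Let
$$z=\Omega^{-1/2}Y=\theta+\varepsilon,\qquad A=\Omega^{1/2}H^{-1}\Omega^{1/2},\qquad|u|^2=u'Au .$$
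Then $\kappa^{-1}I\le A\le I$. The matrices $P_m=\Omega^{-1/2}G_m\Omega^{1/2}$ are nested orthogonal projections, and $|P_mu|\le K|u|$. Put $P_0=0$ and $P_{M+1}=I$.

In these coordinates the estimators are $f_m=P_mz$. The trace term of model $m$ is $v_m=\mathrm{tr}(AP_m)$, which is nondecreasing in $m$. We write $f(W)=\sum_mw_mf_m$ and $D(W)=\sum_mw_m|f_m-f(W)|^2$.

**Lemma 1.** *Let $f_1,\dots,f_M$ be any vectors and $v_1,\dots,v_M$ any numbers. Let $0<\nu\le1/2$, and let $\hat W$ minimize $|z-f(W)|^2+2\sum_mw_mv_m+\nu D(W)$ over $\mathcal H_M$. Then, for every $W\in\mathcal H_M$,*
$$|f(\hat W)-\theta|^2\le|f(W)-\theta|^2+2\nu D(W)+\sum_lw_l\max_m\{\Delta_{ml}-\nu|f_m-f_l|^2\},$$
*where $\Delta_{ml}=2\varepsilon'A(f_m-f_l)-2(v_m-v_l)$.*

*Proof.* The objective is $(1-\nu)|f(W)|^2$ plus an affine function of $W$. Its value at $W$ therefore exceeds its minimum by at least $(1-\nu)|f(W)-f(\hat W)|^2$. Substituting $z=\theta+\varepsilon$ and using $1-\nu\ge\nu$, we obtain
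$$|f(\hat W)-\theta|^2\le|f(W)-\theta|^2+\nu D(W)-\nu D(\hat W)-\nu|f(\hat W)-f(W)|^2+\sum_{m,l}\hat w_mw_l\Delta_{ml}.$$
The claim follows from the identity
$$\sum_{m,l}\hat w_mw_l|f_m-f_l|^2=D(\hat W)+D(W)+|f(\hat W)-f(W)|^2.\qquad\square$$

The next lemma is a form of the inequality of Móricz (1976).

**Lemma 2.** *Let $p>2$ and $t_0\le\dots\le t_k$. Suppose that $Q_0=0$ and $\|Q_j-Q_i\|_p\le(t_j-t_i)^{1/2}$ for $i<j$. Then*
$$\big\|\max_j|Q_j|\big\|_p\le(1-2^{1/p-1/2})^{-1}(t_k-t_0)^{1/2}.$$

*Proof.* We use induction on $k$; the cases $k=0$ and $t_k=t_0$ are trivial. Let $j$ be the first index with $t_j>(t_0+t_k)/2$. The maximum is at most $|Q_j|+(Z_1^p+Z_2^p)^{1/p}$, where $Z_1=\max_{i<j}|Q_i|$ and $Z_2=\max_{i\ge j}|Q_i-Q_j|$. Each of these two ranges has $t$-length at most $(t_k-t_0)/2$. The stated constant solves $C=1+2^{1/p-1/2}C$, which closes the induction. $\square$

Now fix $l$ and define
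$$T_m=P_m-P_l,\qquad u_m=T_m\theta,\qquad d_m^2=E|f_m-f_l|^2=|u_m|^2+|v_m-v_l|.$$
For a matrix $Q$, write $\chi(Q)=\varepsilon'Q\varepsilon-\mathrm{tr}\,Q$. Let
$$Z_m=|\varepsilon'Au_m|+|\varepsilon'T_mAu_m|+|\chi(AT_m)|+|\chi(T_mAT_m)|+|\chi(AT_mA)|.$$

**Lemma 3.** *Under the conditions of Theorem 1, for every $\nu>0$,*
$$E\max_m(Z_m-\nu d_m^2)\le C\Gamma/\nu .$$
*Under the conditions of Theorem 2(a) or 2(b), the same holds with $\Gamma$ replaced by $1$ or $M^b$, respectively.*

*Proof.* Let $s=4$ under Assumption 2 and $s=q/2$ under Assumption 3. We first show that, for every $r>0$,
$$\Big\|\max_{m:\,d_m\le r}Z_m\Big\|_s\le ar,\tag{5}$$
where $a^2=C\Gamma$, $C$ or $CM^b$ in the three cases.

*Step 1: quadratic terms.* By Theorem 2 of Whittle (1960), $\|\chi(Q)\|_s\le C\|Q\|_F$ when the $\varepsilon_i$ are independent, centered and have bounded moments of order $2s$. We have
$$\|A(P_m-P_{m'})\|_F^2\le|v_m-v_{m'}|.$$
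So, as $m$ changes to $m'$, each of $AT_m$, $T_mAT_m$ and $AT_mA$ changes by at most $2|v_m-v_{m'}|^{1/2}$ in Frobenius norm. Apply Lemma 2 on each side of $l$, over the indices with $|v_m-v_l|\le r^2$. The three quadratic terms contribute at most $Cr$ to (5).

*Step 2: covering numbers.* Let $\mathcal U=\{u_m:d_m\le r\}$. This set contains $0$ and lies in the $|\cdot|$-ball of radius $r$.

For $k\ge1$, go through its indices in increasing order. Keep the first point, and keep each later point whose distance from the last kept point exceeds $2^{-k}r$. The kept points, with indices $m_0<\dots<m_J$, form a $2^{-k}r$-net $\mathcal U_k$. The increments
$$x_j=(P_{m_j}-P_{m_{j-1}})\theta$$
satisfy $|x_j|>2^{-k}r$, and their partial sums have norm at most $2r$.

Suppose that $x$ is in the range of some $P_m$ and $y$ is in its kernel. Then $|x|\le K|x+ty|$ for all real $t$. Minimizing over $t$ shows that the hypothesis of Proposition 1 holds with $\varphi=\arcsin(1/K)$. Hence, for $0<\eta<\varphi/\pi$,
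$$\#\mathcal U_k=J+1\le(32\cdot2^k/\gamma)^{1/\eta}.\tag{6}$$
Taking $\eta=\varphi/(2\pi)$ and using $\varphi\ge1/K$ gives $\#\mathcal U_k\le(64\cdot2^k)^{2\pi K}$.

The $x_j$ are also orthogonal in the Euclidean inner product, so
$$J4^{-k}r^2\le\sum_j\|x_j\|^2=\Big\|\sum_jx_j\Big\|^2\le4\kappa r^2 .$$
Thus $\#\mathcal U_k\le5\kappa4^k$. Trivially $\#\mathcal U_k\le M$. Together, these three bounds give
$$\#\mathcal U_k\le(64\cdot2^k)^{2\pi\Gamma}.\tag{7}$$

*Step 3: linear terms.* Define the random seminorm
$$\Phi(u)=\max_{0\le j\le M+1}|\varepsilon'P_jAu|.$$
The two linear terms in $Z_m$ sum to at most $3\Phi(u_m)$.

For fixed $x$ we have $\|\varepsilon'x\|_p\le c_p\|x\|$. Under Assumption 2 this holds for every $p\ge4$ with $c_p=C\sqrt p$. Under Assumption 3 it holds for $p=q$, by the Marcinkiewicz–Zygmund inequality. Lemma 2, with $t_j=c_p^2\|P_jAu\|^2$, gives
$$\|\Phi(u)\|_p\le Cc_p\|Au\|\le Cc_p|u|.$$

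Put $\mathcal U_0=\{0\}$, and link each point of $\mathcal U_k$ to a nearest point of $\mathcal U_{k-1}$. These links have length at most $2^{1-k}r$, and $\mathcal U_k=\mathcal U$ for large $k$. Therefore
$$\Big\|\max_{u\in\mathcal U}\Phi(u)\Big\|_p\le Cc_p\,r\sum_{k\ge1}2^{-k}(\#\mathcal U_k)^{1/p}.$$
We bound the sum in each case.

- For Theorem 1, take $p=4\pi\Gamma$. By (7), the sum is bounded by an absolute constant, and $c_p\le C\sqrt\Gamma$.
- For Theorem 2(a), take $p=q$ and $1/q<\eta<\varphi/\pi=1/q^*$. By (6), the sum converges.
- For Theorem 2(b), take $p=q$ and $0<\eta<1/q^*$ with $2/q-2\eta\le b$. Using the smaller of (6) and $M$, the sum is at most $CM^{1/q-\eta}$.

Since $p\ge s$, this proves (5).

*Step 4: peeling.* Let $r_k=2^ka/\nu$. Split the indices into the set $d_m\le r_0$ and the sets $r_{k-1}<d_m\le r_k$, $k\ge1$. By (5) and the inequality $(x-y)_+\le x^s/y^{s-1}$,
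$$E\max_m(Z_m-\nu d_m^2)\le ar_0+\sum_{k\ge1}\frac{(ar_k)^s}{(\nu r_k^2/4)^{s-1}}=\frac{a^2}{\nu}\Big(1+4^{s-1}\sum_{k\ge1}2^{k(2-s)}\Big).$$
The series converges because $s>2$. $\square$

### A.3 Proofs of Theorems 1 and 2

We have
$$\Delta_{ml}=2\varepsilon'Au_m+2\chi(AT_m),\qquad|f_m-f_l|^2=d_m^2+2\varepsilon'T_mAu_m+\chi(T_mAT_m).$$
Hence, for $0<\nu\le1/2$,
$$\Delta_{ml}-\nu|f_m-f_l|^2\le2Z_m-\nu d_m^2.\tag{8}$$
Take expectations in Lemma 1 and apply Lemma 3 for each $l$. Undoing the rescaling of $H$ gives (1) and its two variants. $\square$

### A.4 Proof of Corollary 1

Let $P(W)=\sum_mw_mP_m$. We have
$$R_H(W)+V_H(W)=\sum_mw_mR_H(m),\qquad R_H(m)=|(I-P_m)\theta|^2+v_m .$$
Every nonzero weight is at least $1/N$, so the variance part of $R_H(W)$ satisfies
$$\sum_{m,l}w_mw_lv_{\min(m,l)}\ge N^{-1}\sum_mw_mv_m .$$

For the bias, put $s_j=w_1+\dots+w_j$. Then $I-P(W)=\sum_{j=1}^Ms_j(P_{j+1}-P_j)$. If $w_m>0$,
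$$I-P_m=\Big\{(I-P_m)+\sum_{j=m}^{M-1}(s_j^{-1}-s_{j+1}^{-1})(P_{j+1}-P_m)\Big\}(I-P(W)).$$
The operator in braces has $|\cdot|$-norm at most $2K/s_m$. Also $\sum_{m:\,w_m>0}w_m/s_m^2\le2N$: the first term is at most $N$, and each later term is at most $s_{m-1}^{-1}-s_m^{-1}$. Hence
$$\sum_mw_m|(I-P_m)\theta|^2\le8K^2N\,|(I-P(W))\theta|^2 .$$
This proves the bound on $V_H(W)$. The remaining claims follow from (1) and Theorem 2(a). $\square$

### A.5 Proof of Theorem 3

Work on $\mathcal E$, in the coordinates of Section A.2. Let $\Xi=\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2}-I$. Let $B_m$ be the inverse of $P_m(I+\Xi)P_m$ on the range of $P_m$, extended by zero. Then $\|B_m\|\le2$ and $\|B_m-P_m\|\le2\delta$.

The feasible estimators and trace terms are
$$f_m^F=f_m+B_m\Xi(I-P_m)z,\qquad v_m^F=\mathrm{tr}(AB_m).$$
Put $t=2\delta(\|z\|+\sqrt n)$. The vector $f_m^F-f_m$ lies in the range of $P_m$ and has Euclidean norm at most $t$. Since $v_m\le n$, we also have $|v_m^F-v_m|\le2\delta v_m\le t\sqrt{v_m}$.

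Use the superscript $F$ for the feasible versions of the quantities in Lemma 1, and let $y_m=\|P_mA\varepsilon\|+\sqrt{v_m}$. It follows that
$$\Delta^F_{ml}\le\Delta_{ml}+2t(y_m+y_l),\qquad|f_m^F-f_l^F|^2\ge\tfrac12|f_m-f_l|^2-4t^2 .$$
Because $\|T_mA\varepsilon\|^2\le d_m^2+Z_m$, we have $(y_m-y_l)_+^2\le4d_m^2+2Z_m$. Therefore
$$2t(y_m+y_l)\le\nu y_l^2+\frac{\nu}{16}(4d_m^2+2Z_m)+\frac{20t^2}{\nu}.$$
Combining these bounds with (8), applied with $\nu/2$, gives
$$\Delta_{ml}^F-\nu|f_m^F-f_l^F|^2\le3Z_m-\frac\nu4d_m^2+\nu y_l^2+\frac{21t^2}\nu .$$
Moreover,
$$|f^F(W)-\theta|^2\le(1+\nu)|f(W)-\theta|^2+2t^2/\nu,\qquad D^F(W)\le2D(W)+2t^2 .$$

Insert these bounds in Lemma 1. The resulting upper bound is nonnegative everywhere, so we may drop the indicator of $\mathcal E$ when taking its expectation. The theorem follows from Lemma 3 and the inequalities
$$\sum_lw_lEy_l^2\le4\sum_lw_lv_l\le4\{R_H(W)+V_H(W)\},\qquad Et^2\le16\delta^2(n+\|\theta\|^2).\qquad\square$$

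### A.6 A lemma for the proofs of Theorems 4 and 5

Consider the design (2). Let $x_1,\dots,x_d$ be the columns of $F$ and $S_m=x_1+\dots+x_m$. Let $J_m$ be the projection on the first $m$ coordinates of $\mathbb R^d$, and let $\Pi_m=FJ_mF^{-1}$. We use means of the form
$$\mu=\begin{pmatrix}aUS_d\\u\end{pmatrix},\qquad a>0,\quad u\in\mathbb R^d,\tag{9}$$
and we define
$$g_m=a\begin{pmatrix}US_m\\ \beta S_m\end{pmatrix}.$$

**Lemma 4.**

*(a) The eigenvalues of $\Sigma$ lie in $[1/(2d),2]$. Hence the variance ratio is at most $2d/\tau^2$.*

*(b) $\|\Pi_m\|\le1/\sin(\pi h)$ and $F_{ii}\ge\sin(\pi h)\|x_i\|$.*

*(c) $\|S_{m+k}-S_m\|^2=\Psi(k)$, where $c_hk^{2h}\le\Psi(k)\le C_hk^{2h}$. With absolute constants, $c\log k\le\Psi(k)\le Ck^{2h}\log(ek)$.*

*(d) $\|G_m\|\le\sqrt{1+\beta^2}/\sin(\pi h)+C_\beta\tau^2\sqrt d$. For means of the form (9),*
$$E\max_m\|\hat\mu_m-g_m\|^2\le C_\beta\tau^2d\,\{1+\tau^2(\|\mu\|^2+2d)\}.$$

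*Proof.* Write $w=|1-\zeta|^{1-2h}$.

(a) We have $w\le2$. For a unit vector $y$, $|\sum_jy_j\zeta^j|^2\le d$. So at least half of the mass of this function lies in $|\omega|\ge\pi/(2d)$, where $w\ge1/d$.

(b) We follow Helson and Szegő (1960). The function $\psi=(1-\zeta)^{1-2h}$ is analytic in the disc, and on the circle $|\psi|=w$ and $|\arg\psi|\le\pi/2-\pi h$. Hence
$$|w-\sin(\pi h)\psi|\le\cos(\pi h)\,w .$$
Let $p_1$ be a polynomial of degree at most $m$, and let $p_2$ contain only powers above $m$. Then $\int p_2\bar p_1\psi\,d\omega=0$, so
$$\Big|\int p_2\bar p_1w\,d\omega\Big|\le\cos(\pi h)\Big(\int|p_1|^2w\,d\omega\int|p_2|^2w\,d\omega\Big)^{1/2}.$$
Thus the angle between the spans of $x_1,\dots,x_m$ and $x_{m+1},\dots,x_d$ is at least $\pi h$. This gives the first claim. The second follows because $F_{ii}$ is the distance from $x_i$ to the span of the earlier columns.

(c) We have
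$$\Psi(k)=\frac1{2\pi}\int_{-\pi}^\pi|1-\zeta^k|^2|1-\zeta|^{-1-2h}\,d\omega .$$
For the upper bounds, use $|1-\zeta^k|\le\min(k|\omega|,2)$ and split the integral at $|\omega|=1/k$. The region $|\omega|\le1/k$ gives the first lower bound. The second follows from $|1-\zeta|^{2h}\le2$ and $\int_0^\pi\sin^2(k\omega/2)\,\omega^{-1}d\omega\ge c\log k$.

(d) Split $y\in\mathbb R^{2d}$ into halves $y^{(1)}$ and $y^{(2)}$. Then
$$\tau^2X'\Omega^{-1}X=I+\tau^2\beta^2\Sigma,\qquad\tau^2X'\Omega^{-1}y=F^{-1}U'y^{(1)}+\tau^2\beta F'y^{(2)} .$$
Define $G_m^0y=XJ_mF^{-1}U'y^{(1)}$. By (a), $\|G_m-G_m^0\|\le C_\beta\tau^2\sqrt d$. By (b), $\|G_m^0\|\le\sqrt{1+\beta^2}/\sin(\pi h)$. Finally, $G_m^0\mu=g_m$, and $F^{-1}U'e^{(1)}$ has covariance $\tau^2I_d$. The bound follows from $\hat\mu_m-g_m=(G_m-G_m^0)Y+G_m^0e$. $\square$

### A.7 Proof of Theorem 4

*Step 1: large $\Gamma$.* Use (2) with $d$ large, $h=1/\log d$ and $\tau=1/d$. By Lemma 4(c), there are absolute constants $0<c_1\le C_1$ such that
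$$\|S_m-S_{m'}\|^2\le C_1\log d\quad\text{for all }m,m',$$
$$\|S_m-S_{m'}\|^2\ge c_1\log d\quad\text{if }|m-m'|\ge\sqrt d .$$
Choose $\beta^2=32C_1/c_1$ and $a^2\beta^2=1/(8C_1)$.

Let $m_j$ run over the positive multiples of $\lceil\sqrt d\rceil$ that are at most $d/2$. There are at least $\sqrt d/3$ of them. Consider the means (9) with $u=a\beta S_{m_j}$.

The Kullback–Leibler divergence between any two of the resulting distributions is at most $(\log d)/16$. By Fano's inequality, for large $d$, every rule for identifying $j$ errs with probability at least $1/2$ under one of them. Hence every estimator has risk at least
$$\tfrac18a^2\beta^2c_1\log d$$
at one of these means. At the $j$th mean, Lemma 4(d) gives
$$R_{I_n}(m_j)\le2a^2\|S_d-S_{m_j}\|^2+O(1/d)\le\tfrac1{16}a^2\beta^2c_1\log d+O(1/d).$$
The excess risk is therefore at least $c\log d$.

This design has $d$ models, variance ratio at most $2d^3$ and hat matrix norms at most $C\log d$. Take $d=\lfloor e^{c_0\Gamma}\rfloor$ for a small absolute constant $c_0$. When $\Gamma$ exceeds an absolute constant $\Gamma_0$, all three constraints hold and the theorem follows.

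To verify the remark after the theorem, note that $\beta\ge1$. At the $j$th mean, every convex combination of the $g_m$ is therefore at squared distance at least $a^2\|S_d-S_{m_j}\|^2/2\ge c\log d$ from $\mu$. Lemma 4(d) transfers this bound to $R_{I_n}(W)$.

*Step 2: $\Gamma\le\Gamma_0$.* It suffices to obtain a positive constant with $K=\kappa=1$ and $M=2$. Take $n=2$, $\Omega=I_2$, and the models using the first coordinate and both coordinates. The smaller of the two risks is $1+\min(\mu_2^2,1)$.

Give $\mu_1$ a centered normal prior whose variance tends to infinity. Independently, let $\mu_2$ equal $2$ with probability $p$ and $0$ otherwise. The limiting Bayes risk is $1+4p+o(p)$ as $p\to0$, by dominated convergence. The prior mean of the smaller risk is $1+p$. The difference is positive for small $p$. $\square$

### A.8 Proof of Theorem 5

Choose $h$ with $1/q^*<h<1/q$ and $2/q-2h\ge b$. Then $1/\sin(\pi h)<K$, so we can choose $\beta>0$ with $\sqrt{1+\beta^2}/\sin(\pi h)<K$. Use (2) with $d=M$. Constants below may depend on $h$ and $\beta$, but not on $d$ or $\tau$.

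*Step 1: the errors.* Let $t=d^{1/q}$ and
$$\varepsilon_i=(1-t^2/d)^{1/2}\,\phi_i+t\rho_i .$$
Here all variables are independent and the $\phi_i$ are standard normal. Each $\rho_i$ equals $1$ or $-1$ with probability $1/(2d)$ each, and $0$ otherwise. Then $\varepsilon_i$ has mean zero, variance one and $E|\varepsilon_i|^q\le C_q$.

*Step 2: an approximating loss.* For a mean of the form (9), put
$$\ell_u(W)=\Big\|\sum_mw_mg_m-\mu\Big\|^2,\qquad\tilde S(W)=\sum_mw_m(S_m-S_1),\qquad\bar w_i=\sum_{m\ge i}w_m .$$
Let $u_0=a\beta S_1+(a/\beta)(S_1-S_d)$. For $i>d/2$, let $u_i$ be $u_0$ with $t$ added to its $i$th coordinate. Up to terms that do not depend on $W$,
$$\ell_{u_0}(W)=a^2(1+\beta^2)\|\tilde S(W)\|^2,\qquad\ell_{u_i}(W)=a^2(1+\beta^2)\|\tilde S(W)\|^2-2a\beta t\,\tilde S(W)_i .$$

We have $\tilde S(W)=\sum_{j\ge2}\bar w_jx_j$. If $\bar w_i>0$, summation by parts gives
$$S_i-S_1=\Big\{\bar w_i^{-1}\Pi_i-\sum_{j<i}(\bar w_{j+1}^{-1}-\bar w_j^{-1})\Pi_j\Big\}\tilde S(W).$$
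The operator in braces has norm at most $2K/\bar w_i$. Put $Q=a^2d^{2h}$. By Lemma 4(c), for every $i>d/2$,
$$\ell_{u_0}(W)-\min_m\ell_{u_0}(m)\ge c_2Q\,\bar w_i^2.\tag{10}$$

Since $F$ is upper triangular, $(S_m)_i=0$ for $m<i$. Let $b_i=\max_m(S_m)_i$. By Lemma 4(b) and (c), $b_i\ge F_{ii}\ge c$. We also have $\tilde S(W)_i\le\bar w_ib_i$. Comparing $W$ with the model that attains $b_i$ gives
$$\ell_{u_i}(W)-\min_m\ell_{u_i}(m)\ge c_3at(1-\bar w_i)-C_2Q.\tag{11}$$
Set $a=c_3td^{-2h}/(32C_2)$. Then $c_3at=32C_2Q$, and $Q$ is a constant multiple of $d^{2/q-2h}$.

*Step 3: indistinguishable events.* Fix a rule $\hat W$. Let $p_i$ be the probability that it produces $\bar w_i\ge1/2$ when $u=u_i$, conditional on all the $\rho$'s in the second half of the sample being zero. The conditioning event has probability at least $1/4$.

If $p_i<1/2$ for some $i>d/2$, then by (11) the expected excess at $u_i$ is at least
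$$c_3at/16-C_2Q=C_2Q .$$

Otherwise, take $u=u_0$. For each $i>d/2$, consider the event that the only nonzero $\rho$ in the second half is at position $i$ and equals $1$. These events are disjoint, and each has probability at least $1/(2ed)$. Conditional on the $i$th event, the data have exactly the distribution that defines $p_i$. By (10), the expected excess at $u_0$ is at least
$$\frac d2\cdot\frac1{2ed}\cdot\frac12\cdot\frac{c_2Q}4 .$$

In either case the expected excess under $\ell$ is at least $cQ$, for every $\tau$ and every rule.

*Step 4: choosing $\tau$.* Let $\tau\to0$ with $d$ fixed. By Lemma 4(d), $E\sup_W|L_{I_n}(W)-\ell_u(W)|\to0$ at each of the finitely many means considered, and the hat matrix norms are eventually below $K$. For sufficiently small $\tau$, every rule therefore has excess risk at least $cQ/2\ge c'M^b$ at one of these means. $\square$
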